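# Graph Clustering with Exact Cut Guarantees and Near-Linear Inter-Cluster Weight

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flake, Tarjan and Tsioutsiouliklis showed how to partition a weighted undirected graph $G(V,E)$ into clusters $S$ that have expansion at least $\alpha$ and boundary at most $\alpha|V-S|$. The total weight between their clusters can be of order $\alpha n^2$. We give a randomized polynomial-time algorithm that, with high probability, satisfies both of their inequalities exactly and leaves weight only $O(\alpha n\log n\log\log n)$ between clusters. This total is optimal in the worst case up to the factor $\log\log n$. It matches the best bound we know for expander decompositions, which do not provide the boundary guarantee. More generally, we show that any polynomial-time procedure for partitioning weighted graphs into clusters of expansion $\alpha$ can be given the exact boundary guarantee at an additive cost of $O(\alpha n\log n)$.

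## 1 Introduction

A good clustering of a graph has clusters that are hard to cut and easy to detach from the rest of the graph. Exact guarantees of this kind are rare for efficient algorithms, because expansion is NP-hard to compute. An exception is the cut clustering algorithm of Flake, Tarjan and Tsioutsiouliklis [12]. Their main theorem (Theorem 3.3 of [12]) states that, for a given $\alpha>0$, each cluster $S\neq V$ and each cut $(P,Q)$ of a cluster satisfy

$$\frac{c(S,V-S)}{|V-S|}\;\le\;\alpha\;\le\;\frac{c(P,Q)}{\min(|P|,|Q|)}. \tag{1}$$

No approximation factor appears on either side.

The weakness of (1) is that it treats the clusters one at a time. All $n$ clusters may have boundaries of order $\alpha n$, and the cut clustering algorithm does sometimes cut weight $\Theta(\alpha n^2)$. Expander decompositions have the opposite strength. The best one we know, due to Anand [1], cuts weight $O(\alpha n\log n\log\log n)$ in total, but it does not guarantee the left inequality of (1).

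In this paper, we obtain both guarantees at once. Our randomized polynomial-time algorithm satisfies (1) as written and cuts weight $O(\alpha n\log n\log\log n)$. To our knowledge, no earlier polynomial-time algorithm satisfying (1) guaranteed a total of $o(\alpha n^2)$. Some graphs require a total of $\Omega(\alpha n\log n)$.

The main step avoids having to find a sparse cut. If the graph has one, we compute a partition, possibly into many parts, in which every part satisfies the left inequality of (1). The parts come from a linear program and a maximum flow to an artificial sink. Either a minimum cut of the flow network gives a large part, or the flow lets us round the linear program into small pieces of low total boundary.

Section 2 fixes the notation. Section 3 discusses earlier work, states the main theorem, and develops the splitting step. Section 4 applies this step recursively and completes the proof. Section 5 gives examples that show how tight the bounds are, and Section 6 concludes.

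## 2 Basic Definitions and Notation

### 2.1 Cuts, Expansion and Cost

Graphs are undirected, with $n\ge2$ nodes and non-negative rational weights $w(u,v)$. Non-edges have weight zero. The parameter $\alpha>0$ is rational. For disjoint sets $A,B$, we write $c(A,B)$ for the weight between them, and $\partial(X)=c(X,V-X)$ for the *boundary* of $X$. The *cost* of a partition is the total weight between different parts.

A *cut* of a set $S$ is a partition $(P,Q)$ of $S$ into two non-empty sets. It is *$\alpha$-sparse* if $c(P,Q)<\alpha\min(|P|,|Q|)$. The set $S$ has *expansion at least $\alpha$* if it has no $\alpha$-sparse cut.

We write $\log$ for the binary logarithm, and read $\log\log n$ as at least 1. We put $H_k=1+\frac12+\dots+\frac1k$ and $H_0=0$. "With high probability" means that the failure probability can be made $2^{-k}$ in time polynomial in $k$ and the input size. Such a guarantee survives polynomially many calls.

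### 2.2 Separated Sets

For $\beta>0$, a set $X\subseteq V$ is *$\beta$-separated* in $G$ if $\partial(X)<\beta|V-X|$. Put

$$f(X)=\partial(X)+\beta|X|.$$

This is the value of the cut around $X$ after every node is joined to an artificial sink by an edge of weight $\beta$, as in [12]. The set $X$ is $\beta$-separated exactly when $f(X)<\beta n$. Both sides of a $\beta$-sparse cut of $V$ are $\beta$-separated, and $V$ itself is not.

The following uncrossing argument is standard.

**Lemma 2.1** *Given $\beta$-separated sets that cover $V$, we can compute in polynomial time a partition of $V$ into $\beta$-separated sets whose sum of $f$-values is no larger.*

**Proof.** For any $X$ and $Y$,

$$\partial(X)+\partial(Y)-\partial(X-Y)-\partial(Y-X)=2c(X\cap Y,\,V-(X\cup Y))\ge0.$$

Hence $f(X-Y)\le f(X)$ or $f(Y-X)\le f(Y)$. While two members of the family intersect, replace one of them by the corresponding difference. This preserves the union, increases no $f$-value, and reduces the sum of the sizes. Finally, discard the empty sets. ■

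### 2.3 Two Subroutines

We use the sparsest cut algorithm of Arora, Lee and Naor [4]. Given non-negative capacities and demands on $n$ nodes, it approximates the minimum ratio of cut capacity to separated demand within $O(\sqrt{\log n}\,\log\log n)$, with high probability and in polynomial time. Taking demands $\mu(u)\mu(v)$, and losing a factor of 2, gives the following.

**Theorem 2.2** ([4]) *Given positive rational node weights $\mu$ and a set $C$ with $|C|\ge2$, a randomized polynomial-time algorithm finds, with high probability, a cut $(C',C'')$ of $C$ that minimizes $c(C',C'')/\min(\mu(C'),\mu(C''))$ within a factor of $O(\sqrt{\log n}\,\log\log n)$.*

A *decomposition procedure with overhead $\gamma$* is a polynomial-time algorithm that, for any weighted graph on $n$ nodes and any $\alpha$, returns a partition into sets of expansion at least $\alpha$ with cost at most $\gamma(n)\alpha n$. It may be randomized and succeed with high probability. We take $\gamma\ge1$ to be a known non-decreasing function.

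**Theorem 2.3** *There is a decomposition procedure with overhead $O(\log n\log\log n)$.*

This bound is due to Anand [1], whose main statement measures sets by their degrees. The appendix gives a short proof of the form needed here.

## 3 Splitting into Separated Sets

### 3.1 Background and Related Work

The algorithm of [12] obtains (1) from a minimum cut tree of the graph with its artificial sink. Later work maintains such clusterings dynamically [13] and computes their complete hierarchy [15], with the same guarantee (1).

Kannan, Vempala and Vetta [16] studied clusterings that combine internal expansion with low total cost. If sparse cuts could be found exactly, recursive splitting would give (1) together with cost $O(\alpha n\log n)$. With a $\rho$-approximation, the same recursion guarantees only $\partial(S)\le\rho\alpha|V-S|$. The best known ratio is $\rho=O(\sqrt{\log n})$ [5], and a recent preprint shows that every constant ratio is NP-hard [18].

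Subsequent work on expander decompositions improved the running time [20] and the overhead. Bansal, Jambulapati and Saranurak [7] reached overhead $\log^{1+o(1)}n$, and Anand [1] reached $O(\log n\log\log n)$. Their clusters satisfy the stronger property of flow expansion, but the left inequality of (1) is not guaranteed. Oveis Gharan and Trevisan [19], and Sun, Zhang and Zhou [21], do bound the boundary of each cluster. Their bounds depend on eigenvalues or $k$-way conductances of the graph and lose factors polynomial in $k$.

Several of our ingredients are borrowed.

- Arora, Ge and Sinop [3] showed that sparsest cut has a $(1+\epsilon)$-approximation when small sets expand well. We use a dichotomy of the same kind, but we cannot afford any $\epsilon$.
- Improving a guessed cut by a minimum cut computation is as in Andersen and Lang [2].
- Rounding with a random radius and a random order of centers comes from [9, 11]. Ene, Miller, Pachocki and Sidford [10] gave low-radius decompositions of balanced directed graphs, which are the closest precedent for the rounding in Lemma 3.3.
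- The passage from single sets to a partition in Section 3.5 follows the scheme of Bansal et al. [6] for min-max partitioning.

The new steps are the combination of linear program and flow in Lemma 3.3, its iteration in Lemma 3.4, and the recursion of Section 4.

### 3.2 The Main Theorem

**Theorem 3.1** *There is a randomized polynomial-time algorithm that, given a weighted undirected graph $G(V,E)$ and $\alpha>0$, returns with high probability a partition of $V$ with the following properties.*

1. *Every cluster $S$ satisfies $c(S,V-S)\le\alpha|V-S|$.*
2. *Every cut $(P,Q)$ of every cluster satisfies $c(P,Q)\ge\alpha\min(|P|,|Q|)$.*
3. *The total weight between clusters is $O(\alpha n\log n\log\log n)$.*

*More generally, given any decomposition procedure with overhead $\gamma(n)=O(\log^2n)$, the bound in property 3 can be replaced by $\gamma(n)\alpha n+O(\alpha n\log n)$.*

Properties 1 and 2 are the inequalities (1). Property 3 also strengthens the left inequality for most nodes. By Markov's inequality, for every $\epsilon>0$, all but $\epsilon n$ nodes lie in clusters with $c(S,V-S)=O(\epsilon^{-1}\alpha|S|\log n\log\log n)$.

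The theorem rests on the following splitting step.

**Theorem 3.2** *There is a randomized polynomial-time algorithm* Split$(G,\alpha,\beta)$, *for $\beta\in\{\alpha,2\alpha\}$, that either fails or returns a partition of $V$ into $\beta$-separated sets. The partition has cost $O(\alpha n\log n)$ if $\beta=\alpha$, and $O(\alpha n\log^{9/10}n)$ if $\beta=2\alpha$. If $V$ has an $\alpha$-sparse cut, then with high probability the algorithm does not fail.*

This does not decide whether a sparse cut exists, since Split may also return a partition when there is none.

For the rest of Section 3, we **scale the weights and parameters so that $\alpha n=1$**. We write $\mu$ for a rational probability distribution that is positive on every node, and call $\mu(X)$ the *measure* of $X$. We prove Theorem 3.2 through two lemmata.

### 3.3 Refining with a Flow

In this subsection $\beta=\alpha$, so a set $X$ is separated exactly when $f(X)<1$. Suppose we know some sets that lie mostly inside an unknown separated set. The next lemma either finds a large separated set or breaks the known sets into smaller pieces.

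**Lemma 3.3** *Let $C_1,\dots,C_k$ be disjoint non-empty sets with union $D$, and let $0<\delta\le1/2$ be rational. Suppose that some $\alpha$-separated set $P$, which need not be known, satisfies $\mu(C_i-P)\le\delta\mu(C_i)$ for all $i$. Then in polynomial time, with high probability, we can find one of the following:*

*(a) an $\alpha$-separated set $X$ with $\mu(X)\ge\mu(D)/4$;*

*(b) disjoint sets $S_1,\dots,S_q$ that cover at least half the measure of $D$ and satisfy*

$$\sum_j\partial(S_j)\le12H_n,\qquad \mu(S_j\cap C_i)\le2\delta\,\mu(C_i)\quad\text{for all } i,j.$$

**Proof.** *The linear program.* We use a variable $z(u)$ for each node and a variable $\ell(u,v)$ for each ordered pair, with $\ell(u,u)=0$. We minimize

$$\sum_{\{u,v\}}w(u,v)\big(\ell(u,v)+\ell(v,u)\big)-\alpha\sum_uz(u) \tag{2}$$

subject to the following constraints, for all nodes $u,v,x$ and all $i$:

$$0\le\ell(u,v)\le z(u)\le1,\qquad \ell(u,x)\le\ell(u,v)+\ell(v,x), \tag{3}$$

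$$\ell(u,v)-\ell(v,u)=z(u)-z(v), \tag{4}$$

$$\sum_{v\in C_i}\mu(v)\big(z(u)-\ell(u,v)\big)\le\delta\,z(u)\,\mu(C_i). \tag{5}$$

One feasible solution takes $z$ to be the indicator of $V-P$ and $\ell(u,v)=\max(z(u)-z(v),0)$. Indeed, (5) then reads $0\le0$ for $u\in P$, and $\mu(C_i-P)\le\delta\mu(C_i)$ for $u\notin P$. Its value is $\partial(P)-\alpha|V-P|<0$. We compute an optimal solution $(z,\ell)$, whose value is therefore negative.

Let $\theta$ be a $\mu$-median of $z$ on $D$. Then each of the sets

$$D^-=\{v\in D:z(v)\le\theta\},\qquad D^+=\{v\in D:z(v)\ge\theta\}$$

has measure at least $\mu(D)/2$.

*The flow.* Add to $G$ a source with an arc of capacity $4\mu(v)/\mu(D)$ to each $v\in D^-$. Add a sink with an arc of capacity $\alpha$ from each node. The cut whose source side contains the nodes $X\subseteq V$ has value

$$f(X)+4\mu(D^--X)/\mu(D).$$

If a minimum cut has value less than 1, then $f(X)<1$ and $\mu(D^--X)<\mu(D)/4$. This gives (a).

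Otherwise there is a flow of value $1=\alpha n$, and it saturates all arcs into the sink. Let $\sigma(v)$ be the flow from the source to $v$. Thus $\sigma$ is a probability distribution supported on $D^-$. Let $\varphi(u,v)=-\varphi(v,u)$ be the net flow from $u$ to $v$ in $G$. By conservation, every function $h$ on $V$ satisfies

$$\sum_{\{u,v\}}\varphi(u,v)\big(h(u)-h(v)\big)=\sum_uh(u)\big(\sigma(u)-\alpha\big). \tag{6}$$

For ordered pairs, define

$$r(u,v)=w(u,v)+\varphi(u,v).$$

Then $r\ge0$ and $r(u,v)+r(v,u)=2w(u,v)$. Using (4), and (6) with $h=z$, we get

$$\sum_{(u,v)}r(u,v)\ell(u,v)=\sum_{\{u,v\}}w(u,v)\big(\ell(u,v)+\ell(v,u)\big)+\sum_uz(u)\big(\sigma(u)-\alpha\big)<\theta. \tag{7}$$

The inequality holds because (2) is negative and $\sum_u\sigma(u)z(u)\le\theta$. The left side is non-negative, so $\theta>0$.

Inequality (7) is the reason that no approximation error arises. However small $\theta$ is, the flow cancels all of the length except an amount smaller than $\theta$. We can therefore round at scale $\theta$.

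*The rounding.* Choose $R$ uniformly from $[0,\theta/2]$, and independently choose a uniformly random order of $D^+$. Only the position of $R$ among the numbers $\ell(y,v)$ will matter. Put

$$N_R(v)=\{y\in D^+:\ell(y,v)\le R\}.$$

Label $v$ by the first member of $N_R(v)$, or by a blank label if this set is empty. For $y\in D^+$, let $S_y$ be the set of nodes with label $y$.

Every $v\in D^+$ belongs to $N_R(v)$, so the sets $S_y$ cover $D^+$. If $v\in S_y$, then $\ell(y,v)\le\theta/2\le z(y)/2$. Consider (5) with $u=y$. All terms on its left are non-negative, and each $v\in S_y\cap C_i$ contributes at least $\mu(v)z(y)/2$. Since $z(y)>0$, it follows that $\mu(S_y\cap C_i)\le2\delta\mu(C_i)$.

It remains to bound the boundaries. Let $p(u,v)$ be the probability that $u$ and $v$ receive different labels. Fix $R$, and put

$$a=|N_R(u)|,\qquad b=|N_R(v)|,\qquad s=|N_R(u)\cap N_R(v)|.$$

If $a=b=0$, the labels agree. Otherwise they differ exactly when the first member of the union lies outside the intersection. This has probability

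$$\frac{(a-s)+(b-s)}{a+b-s}\le(H_a-H_s)+(H_b-H_s)=2(H_a-H_s)+H_b-H_a. \tag{8}$$

The right side also bounds the probability when $a=b=0$.

Put $g(\tau)=H_{|N_\tau(u)|}$, so that $0\le g\le H_n$ and $g(\tau)=0$ for $\tau<0$. By the triangle inequality, $N_{R-\ell(u,v)}(u)\subseteq N_R(u)\cap N_R(v)$. Hence

$$\mathbb E[H_a-H_s]\le\frac2\theta\int_0^{\theta/2}\big(g(\tau)-g(\tau-\ell(u,v))\big)\,d\tau\le\frac{2H_n\,\ell(u,v)}{\theta}.$$

Define $h(v)=\mathbb E\,H_{|N_R(v)|}\in[0,H_n]$. Averaging (8) over $R$ gives

$$p(u,v)\le\frac{4H_n}{\theta}\,\ell(u,v)+h(v)-h(u). \tag{9}$$

We multiply (9) by $r(u,v)$ and sum over ordered pairs. Since $p$ is symmetric, the left side becomes $2\sum_{\{u,v\}}w(u,v)p(u,v)$. By (7), the first term on the right contributes at most $4H_n$. By (6), the remaining terms contribute

$$2\sum_{\{u,v\}}\varphi(u,v)\big(h(v)-h(u)\big)=2\sum_uh(u)\big(\alpha-\sigma(u)\big)\le2H_n.$$

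Therefore

$$\mathbb E\sum_y\partial(S_y)\le2\sum_{\{u,v\}}w(u,v)p(u,v)\le6H_n.$$

With probability at least $1/2$ the sum is at most $12H_n$. Repeating the experiment gives (b) with high probability. ■

### 3.4 Finding One Separated Set

Let $L$ be the least twentieth power of an integer that is at least $\max(L_0,\log n)$, where $L_0$ is a sufficiently large absolute constant. Thus $L=O(\log n)$ and $H_n\le L$, and the factor in Theorem 2.2 is at most $L^{3/5}$. Put $\Lambda=L^{1/4}$.

**Lemma 3.4** *Suppose that $V$ has an $\alpha$-sparse cut, and let $\beta\in\{\alpha,2\alpha\}$. For any $\mu$, we can find in polynomial time, with high probability, a non-empty $\beta$-separated set $X$ with $f(X)\le B\mu(X)$. Here $B=O(L)$ if $\beta=\alpha$, and $B=O(L^{9/10})$ if $\beta=2\alpha$.*

**Proof.** We describe the algorithm with a few guesses and remove them at the end. Throughout, "separated" means $\beta$-separated. A set that is not separated has $f$-value at least $\beta n\ge1$.

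*An initial partition.* Begin with the single piece $V$. Apply Theorem 2.2 to each piece $C$ with $|C|\ge2$ and $\mu(C)>L^{-2}$. If the returned cut has ratio at most $L^{3/5}\Lambda$, split $C$ along it and process the two new pieces in the same way. At the end, each piece $C$ either has measure at most $L^{-2}$ or satisfies

$$c(C',C'')\ge\Lambda\min(\mu(C'),\mu(C''))\quad\text{for all cuts $(C',C'')$ of } C. \tag{10}$$

Charge each split to the nodes on the side of smaller measure, in proportion to $\mu$. Each charge at least halves the measure of a node's piece, so a node is charged at most $2\log L+1$ times. Hence

$$\sum_Cf(C)\le2L^{17/20}(2\log L+1)+2\le L^{9/10}. \tag{11}$$

If the separated pieces have total measure at least $1/4$, one of them has $f(C)\le4L^{9/10}\mu(C)$, and we return it. Assume otherwise. By (11), at most $L^{9/10}$ pieces are not separated. Those among them that satisfy (10) have total measure at least $3/4-L^{9/10}L^{-2}\ge2/3$. Call these pieces *solid*.

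Let $(P,Q)$ be an $\alpha$-sparse cut of $V$. Each solid piece has at least half its measure in $P$ or in $Q$. After exchanging names if necessary, the solid pieces with at least half their measure in $P$ have a union $A$ of measure at least $1/3$. Summing (10) over these pieces gives

$$\Lambda\,\mu(A-P)\le c(P,Q)<\alpha\min(|P|,|Q|)\le\tfrac12. \tag{12}$$

We guess $A$. There are at most $2^{L^{9/10}}$ possibilities.

*The case $\beta=2\alpha$.* With one minimum cut computation, find a set $X$ minimizing $f(X)+\Lambda\mu(A-X)$. By (12), the value at $P$ is at most

$$2c(P,Q)+2\alpha|P|<2\alpha n=2.$$

Thus $f(X)<2$, so $X$ is separated. Also $\mu(X)\ge1/3-2/\Lambda\ge1/4$. Hence $f(X)\le8\mu(X)$.

*The case $\beta=\alpha$.* Put $m_j=8^{-j}/3$ and $\delta=2/(m_5\Lambda)$. For large $L_0$ we have $\delta\le1/2$. We build families $\mathcal C_0,\mathcal C_1,\dots$, each consisting of disjoint non-empty subsets of $A$, such that:

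1. the members of $\mathcal C_j$ have total measure at least $m_j$;
2. each member has measure at most $(2\delta)^j$;
3. the boundaries of the members sum to at most $(1+12j)L$.

By (11), we can start with $\mathcal C_0=\{A\}$. Suppose that we have $\mathcal C_j$ with $j\le5$. Its $f$-values sum to at most $62L$. If its separated members have total measure at least $m_j/2$, one of them has $f(C)\le(124L/m_j)\,\mu(C)$, and we return it.

Otherwise the members that are not separated, of which there are at most $62L$, have total measure greater than $m_j/2$. This forces $j\le4$, because $62L(2\delta)^5=O(L^{-1/4})$ is smaller than $m_5/2$ for large $L_0$.

By (12), the members $C$ with $\mu(C-P)>\delta\mu(C)$ have total measure at most

$$\mu(A-P)/\delta\le1/(2\Lambda\delta)=m_5/4\le m_j/4.$$

So the members that are not separated and have $\mu(C-P)\le\delta\mu(C)$ have total measure at least $m_j/4$. We guess this subfamily, among at most $2^{62L}$ possibilities, and apply Lemma 3.3 to it.

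In outcome (a), we obtain a separated set with $f(X)<1\le(16/m_j)\,\mu(X)$, and we return it. In outcome (b), let $\mathcal C_{j+1}$ consist of the non-empty intersections of the returned sets with the members of the subfamily. Their total measure is at least $m_j/8=m_{j+1}$, and each has measure at most $(2\delta)^{j+1}$. An edge leaving an intersection $S\cap C$ leaves $S$ or $C$ from the same endpoint. Hence the sum of the boundaries grows by at most $12H_n\le12L$. All three conditions hold for $j+1$.

*Removing the guesses.* There are at most six guesses in sequence, so the number of branches is $2^{O(L)}=n^{O(1)}$. We try all of them, abandoning a branch if a step fails or one of conditions 1–3 is violated. Among the non-empty separated sets found, we return one that minimizes $f(X)/\mu(X)$. The branch with the correct guesses succeeds with high probability. ■

### 3.5 From Separated Sets to a Partition

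We now prove **Theorem 3.2**.

**Proof.** Give each node an initial value $y(v)=1$. While $y(V)\ge1/n$, run the algorithm of Lemma 3.4 with $\mu=y/y(V)$, record the returned set, and halve $y$ on that set. We check each returned set against the conclusion of the lemma, and Split fails if the check does. When $V$ has an $\alpha$-sparse cut, all checks pass with high probability.

Let $X_i$ be the set recorded in round $i$, and let $a_i$ be its measure in that round. The round multiplies $y(V)$ by $1-a_i/2$. Since $y(V)$ starts at $n$ and never falls below $1/(2n)$,

$$\sum_ia_i\le2\ln(2n^2)\le5\log n,\qquad\text{and so}\qquad\sum_if(X_i)\le5B\log n.$$

Each $f(X_i)$ is at least $\alpha=1/n$. Hence there are at most $5Bn\log n$ rounds, and all numbers have polynomial length. At termination every $y(v)$ is less than $1/n$, so every node lies in more than $\log n$ of the sets $X_i$, counted with repetition.

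Order the sets uniformly at random, and assign each node to the first set that contains it. Let $Y_i\subseteq X_i$ be the set of nodes assigned to $X_i$. The probability that an edge is cut equals the number of sets containing exactly one of its ends, divided by the number containing at least one. The expected cost of the partition is therefore at most

$$\sum_i\partial(X_i)/\log n\le5B.$$

By repetition we obtain, with high probability, a partition of cost at most $10B$; otherwise Split fails. For this partition, $\sum_if(Y_i)\le20B+2$.

Whenever $Y_i$ is not separated, replace it by $X_i$. This lowers the sum of the $f$-values, because $f(X_i)<\beta n\le f(Y_i)$. We now have a cover by separated sets. Lemma 2.1 turns it into a partition into separated sets of cost at most $10B+1$. Undoing the scaling multiplies this bound by $\alpha n$. ■

## 4 Recursive Clustering Algorithm

We return to the original scaling. In this section, $\partial$ and $n$ always refer to the input graph $G$, and $\gamma=\gamma(n)$ is the overhead of the given decomposition procedure.

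Using Split with $\beta=\alpha$ at every level would give (1), but could cost $O(\alpha n\log n)$ per level. We avoid this by switching to cheaper steps once a set has room to spare in the left inequality. Call a set $U$ *loose* if

$$\partial(U)+2\alpha|U|\le\tfrac78\,\alpha n,$$

and *tight* otherwise. The algorithm is the call Cluster$(V)$ of Figure 1.

```
Cluster(U)
    If |U| = 1, output U and return
    If U is loose and γ|U| ≤ n/8
        Output the clusters of the decomposition procedure on G[U]
        Return
    Set β = 2α if U is loose, and β = α if U is tight
    Run Split(G[U], α, β)
    If it fails, output U and return
    If some part X has |X| > |U|/2
        Replace the partition by {X, U − X}
    Call Cluster on every part
```

Figure 1: The recursive clustering algorithm.

The parts on which Cluster$(U)$ recurses are the *children* of $U$. We call a step *binary* if the partition is replaced by $\{X,U-X\}$, and *wide* otherwise. In a binary step,

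$$c(X,U-X)<\beta|U-X|<\beta|X|, \tag{13}$$

so both parts are $\beta$-separated in $G[U]$. Every child is a proper subset of its parent. Hence there are fewer than $2n$ calls, and the running time is polynomial. We assume from now on that no randomized subroutine errs, which holds with high probability.

**Lemma 4.1** *Every child of a loose set is loose. Every set $U$ in the recursion, and every output cluster $U$, satisfies $\partial(U)\le\alpha|V-U|$.*

**Proof.** For a child $X$ of $U$,

$$\partial(X)\le\partial(U)+c(X,U-X)\le\partial(U)+\beta|U-X|. \tag{14}$$

If $U$ is loose, then $\beta=2\alpha$, and (14) gives $\partial(X)+2\alpha|X|\le\partial(U)+2\alpha|U|$. So $X$ is loose.

The claimed inequality holds for $V$, and it holds for every loose set by definition. If it holds for a tight set $U$, then (14) with $\beta=\alpha$ gives it for each child. By induction it holds throughout the recursion.

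Finally, let $S$ be a cluster produced by the decomposition procedure on $G[U]$. Then

$$\partial(S)\le\partial(U)+\gamma\alpha|U|\le\tfrac78\alpha n-2\alpha|U|+\tfrac18\alpha n\le\alpha|V-S|.\qquad■$$

**Lemma 4.2** *The sizes of the tight sets at which a wide step occurs sum to at most $6n$.*

**Proof.** If wide steps occur at $U$ and at a proper descendant $U'$, then $|U'|\le|U|/2$. So each node lies in at most four such sets of size greater than $n/16$. These sets contribute at most $4n$.

Now let $U$ be tight with $|U|\le n/16$. A tight child $X$ of $U$ has $\partial(X)>\frac34\alpha n$. It also has $c(X,U-X)\le\alpha|U|\le\alpha n/16$. Therefore $c(X,V-U)>\alpha n/2$. Since $\partial(U)\le\alpha n$ by Lemma 4.1, $U$ has at most one tight child.

Loose sets have no tight descendants. So the tight sets of size at most $n/16$ form chains in the recursion tree, and the top sets of these chains are pairwise disjoint. Along a chain with top set $U$, the sizes at the wide steps sum to at most $2|U|$. These sets contribute at most $2n$. ■

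We can now prove **Theorem 3.1**.

**Proof.** Property 1 is Lemma 4.1. For property 2, each output cluster is a singleton, a cluster of the decomposition procedure, or a set on which Split failed. In the last case it has no $\alpha$-sparse cut, by Theorem 3.2.

The cost has four sources.

- *The decomposition procedure.* It runs on disjoint sets, and so costs at most $\gamma\alpha n$ in total.
- *Binary steps.* By (13), each costs at most $2\alpha$ per node of its smaller part. A node lies in the smaller part at most $\log n$ times. The total is at most $2\alpha n\log n$.
- *Wide steps at tight sets.* By Theorem 3.2 and Lemma 4.2, these cost $O(\alpha n\log n)$.
- *Wide steps at loose sets.* Such a set has size greater than $n/(8\gamma)$. Each node therefore lies in at most $1+\log(8\gamma)=O(\log\log n)$ of them. By Theorem 3.2, the total is $O(\alpha n\log^{9/10}n\,\log\log n)=O(\alpha n\log n)$.

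The sum is $\gamma\alpha n+O(\alpha n\log n)$. Using the procedure of Theorem 2.3 gives property 3. ■

## 5 Extremal Examples

### 5.1 The Complete Graph

Give every edge of the complete graph the weight $\alpha/2$. With $\beta=\alpha$,

$$f(X)=\tfrac\alpha2|X|(n-|X|)+\alpha|X|.$$

This function is concave in $|X|$, and it is smaller at $|X|=1$ than at $|X|=n$. So the unique minimum cut between a node and the artificial sink isolates that node. The algorithm of [12] therefore returns $n$ singletons, at cost $\alpha n(n-1)/4$. Thus property 3 cannot be obtained by a better analysis of that algorithm.

### 5.2 The Star

Give every edge of a star the same weight $w<\alpha$. A set with at least two nodes has an $\alpha$-sparse cut, obtained by removing a leaf. So property 2 forces all clusters to be singletons. The cluster $S$ consisting of the center then has $c(S,V-S)=w|V-S|$. As $w$ can be arbitrarily close to $\alpha$, the constant 1 in property 1 cannot be lowered.

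### 5.3 The Hypercube

The following example is standard; see [7]. Give every edge of the hypercube on $n$ nodes the same weight $w<\alpha$. Split any set of at least two nodes along a coordinate on which it is not constant. The crossing edges form a matching, so the cut is $\alpha$-sparse. Property 2 again forces singletons, and the cost is $\frac12wn\log n$.

Property 3 is therefore optimal up to the factor $\log\log n$. Moreover, every decomposition procedure has overhead $\Omega(\log n)$. So the additive term in Theorem 3.1 increases the worst-case cost bound by only a constant factor.

## 6 Conclusions

The exact inequalities of Flake, Tarjan and Tsioutsiouliklis can be met in randomized polynomial time while the total inter-cluster weight drops from order $\alpha n^2$ to $O(\alpha n\log n\log\log n)$. The remaining factor $\log\log n$ comes entirely from the decomposition procedure. Any improvement to that procedure carries over to Theorem 3.1.

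Our algorithm has limitations that the cut clustering algorithm does not. Its running time is a polynomial of very high degree, and its constants are large, so it is not a practical replacement. Its clusters need not be minimum cut communities, and clusterings for different values of $\alpha$ need not be nested. It remains open whether the same guarantees can be obtained with a small number of maximum flow computations.

## Appendix

We prove Theorem 2.3. The bound, and its reduction to the lemma below, are due to Anand [1]. Our proof of the lemma uses the relaxation of Leighton and Rao [17] and Blahut's update rule [8]. Entropy over dyadic scales is also used by Hajiaghayi [14] for tree cut sparsifiers.

**Lemma A.1** *In polynomial time we can either certify that $V$ has no $\alpha$-sparse cut, or find a non-empty set $S\ne V$ with $\partial(S)\le\lambda|S|\ln(n/|S|)$, where $\lambda=O(\alpha\log\log n)$.*

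To deduce Theorem 2.3, split along $S$ and recurse on both sides. With $s=|S|$,

$$s\ln(n/s)+s\ln s+(n-s)\ln(n-s)\le n\ln n.$$

By induction, the total cost is at most $\lambda n\ln n$.

**Proof.** By linear programming, minimize $\sum_{\{u,v\}}w(u,v)d(u,v)$ over pseudometrics $d$ whose average over all $n^2$ ordered pairs is 1. An $\alpha$-sparse cut, suitably scaled, has value less than $\alpha n$. If the optimum is at least $\alpha n$, we have the certificate. Assume that it is smaller.

*A large ball.* Suppose that some ball $T$ of radius $1/4$ has at least $n/4$ nodes. Put $g(v)=d(v,T)$. Since $d(u,v)\le g(u)+g(v)+1/2$, the average of $g$ is at least $1/4$. For the sets $S_\tau=\{v:g(v)>\tau\}$ with $\tau\ge0$, we therefore have

$$\int\partial(S_\tau)\,d\tau\le\alpha n,\qquad\int|S_\tau|\,d\tau\ge n/4.$$

So one non-empty such set has $\partial(S)\le4\alpha|S|$. As $|S|\le3n/4$, this is at most $16\alpha|S|\ln(n/|S|)$.

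*No large ball.* Now suppose that every ball of radius $1/4$ has fewer than $n/4$ nodes. Let $K_0$ be the least power of two that is at least $32\log n$. Put $K_j=K_0/2^j$, and define $J$ by $K_J=16$. Thus $1\le J=O(\log\log n)$.

Starting from the uniform distribution $q_0$, define

$$Z_j(v)=\sum_yq_j(y)(1+d(v,y))^{-K_j},\qquad p_j(v,y)=\frac{q_j(y)(1+d(v,y))^{-K_j}}{Z_j(v)},\qquad\bar p_j(y)=\frac1n\sum_vp_j(v,y).$$

Obtain $q_{j+1}(y)$ by rounding $\bar p_j(y)$ up to a multiple of $1/(8n)$. Then $q_j(V)\le9/8$, and all these numbers are rationals of polynomial length. For the analysis, put

$$F_j=-\frac1n\sum_v\ln Z_j(v),\qquad I_j=\frac1n\sum_{v,y}p_j(v,y)\ln\frac{p_j(v,y)}{\bar p_j(y)},\qquad D_j=\frac1n\sum_{v,y}p_j(v,y)\ln(1+d(v,y)).$$

The definition of $p_j$ and the log-sum inequality give

$$F_j=I_j+K_jD_j+\sum_y\bar p_j(y)\ln\frac{\bar p_j(y)}{q_j(y)}\ge I_j+K_jD_j-\frac18.$$

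Next, use $q_{j+1}\ge\bar p_j$ and apply Jensen's inequality to $\ln Z_{j+1}(v)$ with the distribution $p_j(v,\cdot)$. This gives $F_{j+1}\le I_j+K_{j+1}D_j$. Combining the two bounds,

$$\frac{F_{j+1}}{K_{j+1}}\le\frac{F_j}{K_j}+\frac{I_j+1/8}{K_j}. \tag{15}$$

Since $Z_0(v)\ge1/n$, we have $F_0/K_0\le1/32$. The assumption on balls shows that the average of $Z_J$ is at most $\frac98\big(\frac14+(4/5)^{16}\big)<1/e$. By Jensen's inequality, $F_J/K_J\ge1/16$. Also $\sum_{j<J}1/(8K_j)\le1/128$. Summing (15), we find an index $j<J$ with

$$I_j\ge K_j/(64J).$$

Fix this index and drop it from the notation. The triangle inequality gives $p(v,y)\ge e^{-2Kd(u,v)}p(u,y)$. Hence $\sum_y|p(u,y)-p(v,y)|\le4Kd(u,v)$. For the level sets $S_{y,\tau}=\{v:p(v,y)>\tau\}$, it follows that

$$\sum_y\int_0^\infty\partial(S_{y,\tau})\,d\tau\le4K\alpha n.$$

For any non-empty $S$, Jensen's inequality gives $\sum_{v\in S}\ln(p(v,y)/\bar p(y))\le|S|\ln(n/|S|)$. Integrating over the level sets, with empty sets contributing zero, yields

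$$nI\le\sum_y\int_0^\infty|S_{y,\tau}|\ln(n/|S_{y,\tau}|)\,d\tau.$$

Some non-empty level set $S\neq V$ therefore satisfies $\partial(S)\le256J\alpha|S|\ln(n/|S|)$. There are only polynomially many level sets over all $j$ and $y$. We examine them all, evaluating the logarithms to within a factor of 2, and return the best. ■
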